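# The Price of the Test in Generalized PTR: Optimal Conversion of Data-Dependent Privacy Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Propose-Test-Release (Redberg, Zhu and Wang, 2023) turns a data-dependent privacy loss $\epsilon$ into differential privacy (DP) at level $\epsilon+\hat\epsilon$, where $\hat\epsilon$ pays for a test. We determine how far any algorithm can improve on this. Over unrestricted output spaces, a suitably calibrated test is exactly minimax optimal, under $(\epsilon,\delta)$-DP and under every privacy definition closed under post-processing, mixtures and limits. For mechanisms with $K$ outputs, the distance to unsafe datasets that is necessary and sufficient is

$$(1+o(1))\min\left\{\frac{\log K}{\epsilon+\hat\epsilon},\ \frac{\log(\hat\epsilon/\delta)}{\hat\epsilon}\right\}.$$

The first term is attained by a new algorithm whose test costs no privacy. As an application, the $2\epsilon$ of classic PTR with $d$-dimensional Laplace noise is asymptotically necessary when $d\gg\log(1/\delta)$, and can be replaced by $\epsilon$ when $d\ll\log(1/\delta)$.

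## 1 Introduction

A mechanism can leak much less on a typical dataset than on the worst one. This observation alone does not improve its DP guarantee. The mechanism must first be modified so that it is also private on the datasets where the favorable analysis fails.

Propose-Test-Release (PTR) (Dwork and Lei, 2009) does this for noise addition, by refusing to answer near datasets of large local sensitivity. Redberg, Zhu and Wang (2023) extended the idea to arbitrary mechanisms by testing the data-dependent privacy loss itself. Their guarantee adds the budget of the test to that of the mechanism, and it does not depend on the output space.

There is reason to suspect that this addition is wasteful. The output of the mechanism may already reveal much of what the test reveals. An algorithm could also inspect the output before deciding to release it, or distort it gradually as the data approach the unsafe region. Tightness of composition theorems rules out none of these options.

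We therefore compare generalized PTR with *every* private algorithm that reproduces the given mechanism, up to a small total variation error, on datasets at distance at least $r$ from the unsafe ones. We call that distance the margin. Our contributions are the following.

1. We compute the optimal error exactly, for all privacy parameters and margins. A release-or-abstain test attains it, so the additive cost $\hat\epsilon$ is unavoidable in general. Such a test is also optimal for Rényi and Gaussian notions of privacy (Section 4.1).
2. We give a conversion that keeps the data-dependent privacy parameters unchanged, at margin about $(\log K)/\epsilon$ for $K$ outputs (Section 4.2).
3. We prove that the better of these two algorithms is asymptotically optimal, including the leading constant. The proof is a packing bound that remains effective far beyond the distance $\log(1/\delta)/\epsilon$ where group privacy becomes vacuous (Section 4.3).
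4. We find the optimal margin for the $d$-dimensional Laplace mechanism up to constants (Section 5.1).

## 2 Related Work

**Optimal tests.** For a *deterministic* selector, Gu and Cai (2026) find the largest release probability at each margin. Their recurrence also appears in binomial testing (Awan and Slavković, 2018) and partition selection (Desfontaines et al., 2022), and Harrison and Manurangsi (2026) give its Rényi analogue. In this setting the release itself has no privacy loss on safe data, so there are no two costs to combine. It is the case $\epsilon=\delta_0=0$ of our Theorem 4.1. For randomized releases, Wang et al. (2022) refine the accounting of PTR, and Ramsay and Spicker (2023) give necessary conditions on algorithms that already have the PTR form. We know of no earlier proof that the two costs must add for arbitrary algorithms.

**Extending private algorithms.** Borgs et al. (2018) extend an $\epsilon$-DP algorithm on a subset of datasets to a $2\epsilon$-DP algorithm everywhere. Their hypothesis constrains all pairs in the subset, whereas a data-dependent loss constrains only neighbors. Lin et al. (2025) and Chen, Sridharan and Steurer (2026) obtain pure DP by mixing with a reference distribution. Our Algorithm 1 also uses that device. Its new ingredient is a rejection probability that depends on the sampled output, which is what leaves the privacy parameters unchanged.

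**Lower bound techniques.** Packing arguments (Hardt and Talwar, 2010) use group privacy, which multiplies $\delta$ by $e^{\epsilon+\hat\epsilon}$ at each step. Our arguments average over many directions at each step, so that only $e^{\hat\epsilon}$ remains. Averaging over individuals to control $\delta$ is familiar from fingerprinting (Bun, Ullman and Vadhan, 2014) and one-run auditing (Steinke, Nasr and Jagielski, 2023).

## 3 Preliminaries

Datasets lie in $\mathcal U^n$ with Hamming distance $d_H$, and neighbors are at distance one. Write $P\approx_{\epsilon,\delta}Q$ if $P(S)\le e^\epsilon Q(S)+\delta$ and $Q(S)\le e^\epsilon P(S)+\delta$ for all events $S$. An algorithm is $(\epsilon,\delta)$-DP if this holds for its output laws on all neighbors.

Throughout, $(\epsilon,\delta_0)$ is the data-dependent guarantee and $(\epsilon',\delta)$ is the target, where $\epsilon'=\epsilon+\hat\epsilon$, $\hat\epsilon\ge0$ and $0\le\delta_0\le\delta<1$. Put $q=e^\epsilon/(1+e^\epsilon)$.

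**Definition 3.1 (Margin).** A dataset $X$ is *safe* for a mechanism $\mathcal M$ if $\mathcal M(X)\approx_{\epsilon,\delta_0}\mathcal M(X')$ for all its neighbors $X'$. The *margin* $D(X)$ is the distance from $X$ to the nearest unsafe dataset.

Safety is the condition $\epsilon(X)\le\epsilon$ of Redberg et al. If every dataset is safe, then $\mathcal M$ is already private. Otherwise, all neighbors $X,X'$ satisfy

$$|D(X)-D(X')|\le1,\quad\text{and either }\ \mathcal M(X)\approx_{\epsilon,\delta_0}\mathcal M(X')\ \text{ or }\ D(X)=D(X')=0. \tag{1}$$

Our algorithms use only (1). Any nonnegative integer statistic with this property can replace $D$.

**Definition 3.2 (Conversion).** An *$(r,\beta)$-conversion* of $\mathcal M$ is an $(\epsilon',\delta)$-DP algorithm $\mathcal A$ with $\mathrm{TV}(\mathcal A(X),\mathcal M(X))\le\beta$ whenever $D(X)\ge r$.

A conversion may depend on $\mathcal M$ in any way and need not be efficient.

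### 3.1 Generalized PTR

Generalized PTR runs an $(\hat\epsilon,\hat\delta)$-DP test that accepts each unsafe dataset with probability at most $\delta'$. It returns $\mathcal M(X)$ on acceptance and $\perp$ otherwise. The result is $(\epsilon+\hat\epsilon,\ \delta_0+\hat\delta+\delta')$-DP (Redberg et al., 2023, Theorem 4.3).

To express this in terms of margins, define

$$\Lambda(x)=\frac1{\hat\epsilon}\log\Big(1+\frac{e^{\hat\epsilon}-1}{x}\Big),$$

with $\Lambda(x)=1/x$ if $\hat\epsilon=0$, and $\Lambda(0)=\infty$. Thus $r\ge\Lambda(x)$ exactly when $x\sum_{i<r}e^{\hat\epsilon i}\ge1$.

**Example 3.3.** Let $\hat\delta=\delta-\delta_0$, $t_0=0$ and $t_{j+1}=e^{\hat\epsilon}t_j+\hat\delta$. Accept with probability $t_j/(1+t_j)$ at margin $j$. Since $t_j$ is nondecreasing and

$$\frac{t_{j+1}}{1+t_{j+1}}\le\frac{e^{\hat\epsilon}t_j}{1+t_j}+\hat\delta,\qquad \frac1{1+t_j}\le\frac{e^{\hat\epsilon}}{1+t_{j+1}}+\hat\delta,$$

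this test is $(\hat\epsilon,\hat\delta)$-DP, with $\delta'=0$. Generalized PTR is therefore an $(r,\beta)$-conversion once $r\ge\Lambda(\beta(\delta-\delta_0))$.

## 4 Optimal Conversions

This section states the main results and explains the ideas. Complete proofs are in Appendix A.

### 4.1 Optimality of testing

Let $\kappa=1-\delta_0$. Define $p_0^*=\delta$ and $p^*_{j+1}=F(p^*_j)$, where

$$F(b)=\min\left\{\frac{\kappa q e^{\hat\epsilon}b+\delta}{\kappa q+\delta_0},\ \ \kappa e^{\epsilon'}b+\delta,\ \ 1-e^{-\epsilon'}(1-\kappa b-\delta),\ \ 1\right\}.$$

**Theorem 4.1 (Exact minimax error).** Let $r\ge1$. For every mechanism $\mathcal M$, returning $\mathcal M(X)$ with probability $p^*_{D(X)}$ and $\perp$ otherwise is an $(r,1-p_r^*)$-conversion. For every $\beta<1-p_r^*$, some mechanism with finitely many outputs has no $(r,\beta)$-conversion.

Since $F(b)\le e^{\hat\epsilon}b+2\delta$, any method that converts all mechanisms must pay

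$$\hat\epsilon\ \ge\ \frac1r\log\frac{1-\beta}{2(r+1)\delta}.$$

This bound does not involve $\epsilon$. However large the budget of the mechanism is, it cannot be used to pay for the test.

The result is not specific to $(\epsilon,\delta)$-DP. In the spirit of the axioms of Kifer and Lin (2010), a *privacy relation* is a reflexive, symmetric relation between distributions on a common finite set that is preserved by:

- applying the same randomized map to both sides;
- taking mixtures of related pairs;
- taking limits.

Examples include $(\epsilon,\delta)$-DP, Rényi DP, approximate Rényi DP and Gaussian DP.

Let one privacy relation $\approx$ define safety and a second one $\sim$ define the target, where $P\approx Q$ implies $P\sim Q$. Write $\mathbf 1_z$ for a point mass and $[p]P=pP+(1-p)\mathbf 1_\perp$.

**Definition 4.2.** A sequence $(p_0,\dots,p_r)\in[0,1]^{r+1}$ is *admissible* if

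- **(A0)** $[p_0]\mathbf 1_1\sim[p_0]\mathbf 1_2$, and
- **(A1)** $[p_j]P\sim[p_{j+1}]Q$ for all $j<r$ and all $P\approx Q$.

Admissible sequences form a compact set containing zero. Let $v_r$ be the largest admissible value of $p_r$.

**Theorem 4.3 (Testing is optimal for every privacy relation).** Every mechanism with finitely many outputs has an $(r,1-v_r)$-conversion that releases or abstains according to the margin alone. For every $\beta<1-v_r$, some such mechanism has no $(r,\beta)$-conversion.

*Proof sketch.* The hard mechanism names the district with the most votes and publishes a locally randomized copy of every ballot in that district. Removing a vote reduces the margin. It also uses up the whole data-dependent budget on that voter's report, while the other reports say almost nothing about the margin. By keeping only outputs whose reports have typical frequencies, we extract an admissible sequence from any conversion. ∎

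### 4.2 Construction of a free test

The hard mechanism above has many outputs. When there are fewer, it pays to sample first and test afterwards. Let $\nu$ be a public probability distribution with $d\mathcal M(X)/d\nu\le K$ for all $X$. The uniform distribution on $K$ outputs is one example.

> **Algorithm 1: PTR with a density cap**
>
> 1. **Input:** dataset $X$, mechanism $\mathcal M$, reference $\nu$, weight $\eta=\beta/2$, rejection function $h$.
> 2. Draw $y$ from $(1-\eta)\mathcal M(X)+\eta\nu$. Let $f_X$ be the density of this mixture with respect to $\nu$.
> 3. Set $v=\log(f_X(y)/\eta)-\epsilon D(X)$.
> 4. Output $\perp$ with probability $h(v)$. Otherwise release $y$.

**Theorem 4.4 (A free test).** Let $\epsilon>0$, $0<\beta<1$ and $B=\log(2K/\beta)$. For an explicit $h$, Algorithm 1 is $(\epsilon,\delta_0)$-DP on all datasets, and it is within total variation $\beta$ of $\mathcal M(X)$ whenever

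$$\epsilon D(X)\ \ge\ B+\min\{4/\beta,\ (B+2\epsilon+7)\log(2/\beta)\}.$$

*Proof sketch.* Generalized PTR *multiplies* the output density by an acceptance probability, so the two privacy losses add. Algorithm 1 takes a smoothed *minimum* of the density and a cap proportional to $e^{\epsilon D(X)}$, so only the larger loss counts. At margin zero the cap erases all dependence on the data. The smoothing keeps the probability of $\perp$ private at the same level. ∎

### 4.3 Which conversion to use

We now have two algorithms, with margins of about $\Lambda(\delta)$ and $(\log K)/\epsilon'$. The next theorem shows that no third approach does substantially better than both.

**Theorem 4.5 (Packing beyond group privacy).** For all $K\ge2$ and $r\ge0$, there is a mechanism with $K$ outputs such that every $(r,\beta)$-conversion of it satisfies

$$q-\beta\ \le\ \frac{e^{\epsilon'(r+1)}}K+2\delta\sum_{i=0}^r e^{\hat\epsilon i}. \tag{2}$$

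An ordinary packing argument has $e^{\epsilon'i}$ in the sum. We obtain $e^{\hat\epsilon i}$ by arranging datasets in a tree, along which a set of favored outputs shrinks at random by a factor of about $e^{-\epsilon}$ per step.

Let $r_K^*$ be the least $r$ such that every mechanism with at most $K$ outputs, for any $n$ and $\mathcal U$, has an $(r,\beta)$-conversion.

**Corollary 4.6 (The optimal margin).** For $\epsilon>0$, $0<\beta\le1/4$ and $\delta_0\le\delta/2$,

$$\min\Big\{\frac{\log(K/8)}{\epsilon'},\ \Lambda(16\delta)\Big\}-1\ \le\ r_K^*\ \le\ \min\Big\{\frac{\log(2K/\beta)+4/\beta}{\epsilon'},\ \Lambda(\beta\delta/2)\Big\}+1.$$

In particular, for fixed $\beta$ and bounded $\epsilon'$, as $K\to\infty$ and $\hat\epsilon/\delta\to\infty$,

$$r_K^*=(1+o(1))\min\Big\{\frac{\log K}{\epsilon+\hat\epsilon},\ \frac{\log(\hat\epsilon/\delta)}{\hat\epsilon}\Big\}.$$

*Proof.* The left side of (2) is at least $1/4$, so one term on the right is at least $1/8$. This gives the lower bound. For the upper bound, use Example 3.3 and Theorem 4.4. The latter applies with $\epsilon'$ in place of $\epsilon$, because (1) remains true. ∎

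Generalized PTR is thus asymptotically optimal once $K$ exceeds roughly $(\hat\epsilon/\delta)^{1+\epsilon/\hat\epsilon}$, and Algorithm 1 is asymptotically optimal below that size. With no extra budget ($\hat\epsilon=0$), the optimal margin is $\Theta(\min\{(\log K)/\epsilon,\ 1/\delta\})$ for large $K$ and small $\delta$.

## 5 Applications

### 5.1 Classic PTR

Let $\mathcal M(X)=g(X)+Z$, where $g$ takes values in $\mathbb R^d$ and $Z$ has independent $\mathrm{Lap}(1/\epsilon)$ coordinates. With $\delta_0=0$, a dataset is safe exactly when its local $\ell_1$-sensitivity is at most $1$. Put $\lambda=\log(1/\delta)$. Classic PTR achieves $(2\epsilon,\delta)$-DP at margin $(\lambda+O(\log(1/\beta)))/\epsilon$.

The output space is now unbounded, but a density cap still helps. It amounts to crediting the size of the noise to the test.

**Proposition 5.1.** Let $\tau=d+\lambda+\sqrt{2d\lambda}$. Draw $Z$, release $g(X)+Z$ with probability

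$$\frac1{1+\exp(\tau-\epsilon D(X)-\epsilon\|Z\|_1)},$$

and output $\perp$ otherwise. This algorithm is $(\epsilon,\delta)$-DP. It is within total variation $\beta$ of $\mathcal M(X)$ whenever

$$\epsilon D(X)\ge\lambda+\sqrt{2d\lambda}+\log(2/\beta)+\sqrt{2d\log(2/\beta)}.$$

Let $r^*_{\rm Lap}$ be the least $r$ such that every $d$-dimensional Laplace mechanism has an $(r,\beta)$-conversion.

**Theorem 5.2.** Fix $0<\epsilon\le1$ and $0<\beta\le1/4$. Let $\delta\to0$, with $\log d=o(\lambda)$ and $0\le\hat\epsilon\le\epsilon$. Then

$$r^*_{\rm Lap}=\Theta\Big(\min\Big\{\frac\lambda{\hat\epsilon},\ \frac{\lambda+\sqrt{d\lambda}}\epsilon\Big\}\Big).$$

If $d=o(\lambda)$, then $(\epsilon,\delta)$-DP is achievable at margin $(1+o(1))\lambda/\epsilon$. If $d/\lambda\to\infty$, that margin requires $\epsilon'\ge(2-o(1))\epsilon$. The lower bounds hold with $n=\mathrm{poly}(d,\lambda)$ records, so in particular with $\delta\ll1/n$.

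Both proofs are in Appendix B.

**Example 5.3.** For $d=1$, the release probability at margin zero is exactly $e^{-\tau}\log(1+e^\tau)$, and the privacy proof needs only that this is at most $\delta$. At $\delta=10^{-6}$, we may take $\tau=16.7$. The probability of $\perp$ is at most $\frac12e^{\tau-\epsilon D(X)}$, which is the bound for classic PTR with $\tau$ in place of $\lambda\approx13.8$. At $\epsilon=1$, three more records of margin halve the privacy loss.

### 5.2 PATE

PATE (Papernot et al., 2018) releases a vector $y$ of $T$ noisy labels from $C$ classes, so Theorem 4.4 applies with $\log K=T\log C$. Public information can reduce the margin further. Let $\nu$ be the label distribution predicted by a public model, with full support. By Remark A.1, Algorithm 1 is $(\epsilon,\delta_0)$-DP, and its distance from the PATE output is at most

$$\beta+\Pr_{y\sim\mathcal M(X)}\Big[\log\frac1{\nu(y)}>\epsilon D(X)-\log\frac2\beta-\frac4\beta\Big].$$

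Hence the student model can be published at exactly the proposed data-dependent budget when $\epsilon D(X)$ exceeds the typical log-loss of the public model by a term depending only on $\beta$.

## 6 Limitations and Future Work

Our lower bounds are minimax statements. They do not show that a particular mechanism, such as PATE, is hard to convert. They also concern reproducing the output distribution, which can be harder than matching its accuracy on a given task.

The instances behind Theorems 4.3 and 4.5 use many records, and only Theorem 5.2 controls $n$. The joint dependence on $n$ and $K$ remains open, as does the best dependence on $\beta$ in Theorem 4.4. Finally, Algorithm 1 must evaluate the output density, which generalized PTR does not need to do.

## 7 Conclusion

The additive cost of generalized PTR is the true cost of converting data-dependent privacy when the output space is large. For smaller output spaces, and for low-dimensional Laplace noise, a test that examines the sampled output removes that cost entirely.

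## A Omitted proofs in Section 4

### A.1 Proof of Theorem 4.3

**Achievability.** Take an admissible sequence with $p_r=v_r$, and release with probability $p_{\min\{D(X),r\}}$. Consider two neighbors. If both have margin zero, post-process (A0) by $1\mapsto\mathcal M(X)$ and $2\mapsto\mathcal M(X')$. Otherwise $\mathcal M(X)\approx\mathcal M(X')$. Then (A1) covers unequal indices, and post-processing covers equal ones.

**Reduction to finitely many pairs.** Fix $\beta<1-v_r$. The set of sequences with $p_r\ge1-\beta$ is compact and contains no admissible sequence. Each constraint in Definition 4.2 is closed. Hence there are finitely many pairs $P_0^a\approx P_1^a$, $a\in[k]$, such that no sequence with $p_r\ge1-\beta$ satisfies both (A0) and

$$[p_j]P_0^a\sim[p_{j+1}]P_1^a\qquad(j<r,\ a\in[k]). \tag{3}$$

We regard all these distributions as living on one finite set $\mathcal Z$. Below, $m\to\infty$ while $r$, $k$ and $\mathcal Z$ stay fixed.

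**The mechanism.** A dataset consists of one record $s\in[m]$ and $m$ districts $x^1,\dots,x^m\in\{0,1\}^{2km}$, with one record per bit. (For a common universe, take $\mathcal U=[m]$ and read bits by parity.) Split $[2km]$ into blocks $I_1,\dots,I_k$ of size $2m$.

The winner $w$ is the district $\ell$ maximizing $|x^\ell|+\frac12\mathbb 1[\ell=s]$, where $|\cdot|$ counts ones and remaining ties are broken by index. The mechanism $\mathcal M_m$ outputs $(w,y)$, where $y_i\sim P^a_{x_i^w}$ independently for $a\in[k]$ and $i\in I_a$. Two neighbors with the same winner have output laws related by $\approx$, since these laws are equal or are a post-processing of one pair $(P_0^a,P_1^a)$.

For $0\le j\le r$, define a distribution $\mu_j$ on datasets. Draw $s$ uniformly, draw $x^s$ uniformly among strings of weight $km+j$, and draw the other districts independently and uniformly among strings of weight $km$. District $s$ leads by $j+\frac12$, and one record changes any score difference by at most one. So the winner is constant within distance $j$, and every dataset in the support of $\mu_j$ has margin at least $j$.

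Suppose that $\mathcal M_m$ has an $(r,\beta)$-conversion $\mathcal A_m$ for every large $m$. We may merge its outputs outside the range of $\mathcal M_m$ into $\perp$.

**Extracting a sequence.** Define

$$\Delta(x,y)=\max_{a,b,z}\Big|\tfrac1m\#\{i\in I_a:x_i=b,\ y_i=z\}-P_b^a(z)\Big|.$$

For an output $o$, let $\psi_\ell(X,o)=(1-m^{1/4}\Delta(x^\ell,y))_+$ if $o=(\ell,y)$, and $\psi_\ell(X,o)=0$ otherwise. These functions do not depend on $s$, and $\sum_\ell\psi_\ell\le1$. Flipping one bit of $X$ changes each by at most $m^{-3/4}$. Put

$$p_j^{(m)}=\mathbb E_{X\sim\mu_j,\ o\sim\mathcal A_m(X)}\,\psi_s(X,o).$$

For $X\sim\mu_r$ and $o\sim\mathcal M_m(X)$, each count in $\Delta$ has mean $mP_b^a(z)+O(1)$ and variance $O(m)$. Thus $\mathbb E\Delta=O(m^{-1/2})$ and $\mathbb E\psi_s=1-o(1)$. The total variation guarantee gives $p_r^{(m)}\ge1-\beta-o(1)$. Pass to a subsequence on which $p^{(m)}\to p$. Then $p_r\ge1-\beta$.

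**The limit satisfies (3).** Fix $j<r$ and $a$. Draw $X\sim\mu_j$ and a uniform $i\in I_a$, conditioned on $x_i^s=0$. Let $X'$ be $X$ with this bit flipped. Then $(X',i)$ is distributed as a draw from $\mu_{j+1}$ and a uniform $i\in I_a$, conditioned on the bit being one. Indeed, in both descriptions $i$ is uniform, and the other bits of district $s$ are uniform of weight $km+j$. Both conditioning events have probability $\frac12+O(1/m)$.

Given $(X,i)$, map an output $o$ to $y_i$ with probability $\psi_s(X,o)$, and to $\perp$ otherwise. Apply this same map to $\mathcal A_m(X)$ and $\mathcal A_m(X')$, and average over $(X,i)$. The two resulting laws are related by $\sim$. The first gives $z\in\mathcal Z$ probability

$$\frac{\mathbb E_{X\sim\mu_j,\,o\sim\mathcal A_m(X)}\big[\psi_s(X,o)\cdot\frac1{2m}\#\{i\in I_a:x_i^s=0,\ y_i=z\}\big]}{\frac12+O(1/m)}=p_j^{(m)}P_0^a(z)+o(1),$$

because $\psi_s>0$ forces $\Delta<m^{-1/4}$. For the second law, replace $\psi_s(X,o)$ by $\psi_s(X',o)$, at a cost of at most $m^{-3/4}$. The same calculation gives $p_{j+1}^{(m)}P_1^a(z)+o(1)$. Taking limits yields (3).

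**The limit satisfies (A0).** Draw $X\sim\mu_0$, and obtain $X'$ by replacing $s$ with a uniform $s'\ne s$. Under $\mu_0$ the districts are independent of $s$, so $(X,X')$ is exchangeable. Map $o$ to $1$ with probability $\psi_s(X,o)$, to $2$ with probability $\psi_{s'}(X,o)$, and to $\perp$ otherwise.

After averaging, the image of $\mathcal A_m(X)$ has mass $p_0^{(m)}$ at $1$ and mass at most $1/(m-1)$ at $2$. For $\mathcal A_m(X')$ the roles are reversed. Taking limits yields (A0), which contradicts the choice of the $k$ pairs. ∎

### A.2 Proof of Theorem 4.1

We use the following result of Kairouz, Oh and Viswanath (2015). Every pair $P\approx_{\epsilon,\delta_0}Q$ on a finite set is the image, under one randomized map, of

$$P^*=(\delta_0,\ \kappa q,\ \kappa(1-q),\ 0),\qquad Q^*=(0,\ \kappa(1-q),\ \kappa q,\ \delta_0).$$

Also $P^*\approx_{\epsilon,\delta_0}Q^*$. So it suffices to check (A1) on this pair.

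Let $H(P,Q)=\sum_z(P(z)-e^{\epsilon'}Q(z))_+$. For $a\ge b$, summing over the five outcomes gives

$$H([a]P^*,[b]Q^*)=\max\{a\delta_0,\ \ a\delta_0+\kappa q(a-e^{\hat\epsilon}b),\ \ a-\kappa e^{\epsilon'}b\},$$

$$H([b]Q^*,[a]P^*)=\max\{b\delta_0,\ \ 1-\kappa b-e^{\epsilon'}(1-a)\}.$$

Both are at most $\delta$ exactly when $a\le F(b)$. The function $F$ is nondecreasing, and $F(b)\ge b$ because $\delta\ge\delta_0$. Condition (A0) says that $p_0\le\delta$. By induction, $p^*$ is admissible and dominates every admissible sequence. Thus $v_r=p_r^*$, and Theorem 4.3 applies.

The privacy claim extends to arbitrary output spaces, since it can be checked one event at a time. ∎

### A.3 Proof of Theorem 4.4

We use a Lipschitz function $h:\mathbb R\to(0,1)$ with three properties, where derivatives are taken almost everywhere.

- **(H1)** $0\le h'\le1-h$, and $h(v)=1-\alpha e^{-v}$ for $v\ge0$, for a constant $\alpha$.
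- **(H2)** $h'(v)\le h(u)/2$ whenever $u\ge v-B-2\epsilon$.
- **(H3)** $h(v)\le\beta/2$ for $v\le-C$.

There are two choices, and we take the one with smaller $C$.

1. Let $\alpha=\beta/4$ and $h(v)=\max\{2\alpha,\ 1-\alpha+\alpha v\}$ for $v<0$. Then $h'\le\alpha$ and $h\ge2\alpha$ everywhere, which gives (H2). We may take $C=4/\beta$.
2. Let $\alpha=1/(B+2\epsilon+7)$ and $h(v)=(1-\alpha)e^{\alpha v}$ for $v<0$. Then $(\log h)'\le1/(B+2\epsilon+6)$ everywhere, so $h'(v)\le h(v)/6\le e\,h(u)/6$, which gives (H2). We may take $C=\log(2/\beta)/\alpha$.

In both cases $h'\le\alpha\le1-h$ for $v<0$, so (H1) holds.

**Accuracy.** We have $\eta\le f_X\le K$. If $\epsilon D(X)\ge B+C$, then $v\le-C$ for every output. Mixing and rejection each contribute at most $\beta/2$ to the total variation distance.

**Privacy.** Define $R(t,c)=t\,h(\log(t/c))$ and $G(t,c)=t-R(t,c)$. By (H1), both are nondecreasing in $t$. Moreover $G$ is nondecreasing in $c$, and $G(at,ac)=aG(t,c)$ for $a>0$.

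For neighbors $X_1,X_2$, write $f_i=f_{X_i}$ and $c_i=\eta e^{\epsilon D(X_i)}$. The output law $A_i$ has density $G(f_i,c_i)$, together with mass $\int R(f_i,c_i)\,d\nu$ at $\perp$.

If both margins are zero, then $f_i\ge c_i=\eta$, so $G(f_i,c_i)=\alpha\eta$. Hence $A_1=A_2$.

Otherwise, by (1), the function $\bar f=\min\{f_1,e^\epsilon f_2\}$ has integral at least $1-\delta_0$. Define a measure $\bar A$ like $A_1$, but with $\bar f$ in place of $f_1$. Then $\bar A\le A_1$, and $\bar A$ has total mass at least $1-\delta_0$. It therefore suffices to show $\bar A\le e^\epsilon A_2$. On released outputs,

$$G(\bar f,c_1)\le G(e^\epsilon f_2,e^\epsilon c_2)=e^\epsilon G(f_2,c_2).$$

For $\perp$, let $v_2=\log(f_2/c_2)$ and $b=\inf_y h(v_2(y))$. The values of $v_2$ lie in an interval of length $B$, and $\log(\bar f/c_1)\le v_2+2\epsilon$. So (H2) gives $h(\log(\bar f/c_1))\le h(v_2)+\epsilon b$. Therefore

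$$\begin{aligned}\int R(\bar f,c_1)\,d\nu&\le\int\bar f\,(h(v_2)-b)\,d\nu+(1+\epsilon)b\\&\le e^\epsilon\int f_2\,(h(v_2)-b)\,d\nu+e^\epsilon b\ =\ e^\epsilon A_2(\perp).\end{aligned}$$

Exchanging $X_1$ and $X_2$ completes the proof. ∎

**Remark A.1.** The first choice of $h$ satisfies (H2) for all $u$ and $v$, so its privacy proof needs no bound on the density. Its error is at most $\beta+\Pr_{y\sim\mathcal M(X)}[v>-4/\beta]$. On a discrete space $f_X(y)\le1/\nu(y)$, which gives the bound in Section 5.2.

### A.4 Proof of Theorem 4.5

If $e^{\epsilon r}\ge K$, then (2) is trivial. Otherwise put $k_j=\lfloor e^{\epsilon(r-j)}\rfloor$ for $0\le j\le r$, so that $k_0<K$ and $k_r=1$. Set $k_{-1}=K$.

**A tree of distributions.** The root is at level $-1$ and carries the set $S_{-1}=[K]$. A node at level $j\ge0$ is a chain $S_0\supseteq\dots\supseteq S_j$ of subsets of $[K]$ with $|S_i|=k_i$. Its parent is obtained by deleting the last set.

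We give each node $v$ at level $j\ge0$ a distribution $P_v$ that puts mass $qe^{-\epsilon(r-j)}$ on every element of $S_j$. The total mass of $S_j$ is then $w_j=k_jqe^{-\epsilon(r-j)}\le q$. At level zero, spread the remaining mass uniformly outside $S_0$. To pass to a child, multiply the parent's distribution by $e^\epsilon$ on $S_{j+1}$, and elsewhere by

$$\frac{1-w_{j+1}}{1-e^{-\epsilon}w_{j+1}}\in[e^{-\epsilon},1].$$

The inclusion holds because the ratio is nonincreasing in $w_{j+1}$ and equals $e^{-\epsilon}$ at $q$. The result is a probability distribution, and adjacent non-root nodes have distributions related by $\approx_{\epsilon,0}$. Give the root any distribution on $[K]$.

**From the tree to datasets.** Datasets have one bit for each edge of the tree. Let $X_v$ indicate the path from the root to $v$. Then $d_H(X_u,X_v)$ equals the tree distance between $u$ and $v$.

Extend $X_v\mapsto v$ to a 1-Lipschitz map $\rho$ from all datasets to nodes, one dataset at a time. For a new dataset $X$, consider the tree balls with center $\rho(Y)$ and radius $d_H(X,Y)$, over the datasets $Y$ already assigned. They intersect pairwise by the triangle inequality. Pairwise intersecting subtrees of a tree have a common node (the Helly property), and we let $\rho(X)$ be such a node.

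Define $\mathcal M(X)=P_{\rho(X)}$. If $v$ is at level $r$, no dataset within distance $r$ of $X_v$ maps to the root. So all datasets within distance $r-1$ are safe, and $D(X_v)\ge r$.

**The bound.** Let $\mathcal A$ be an $(r,\beta)$-conversion. Descend from the root $v_{-1}$ through uniformly random children $v_0,\dots,v_r$, and let $\pi_j=\Pr[\mathcal A(X_{v_j})\in S_j]$. Then $\pi_{-1}\le1$ and $\pi_r\ge q-\beta$. Given $v_j$, the set $S_{j+1}$ is a uniformly random subset of $S_j$ of size $k_{j+1}$. Hence

$$\pi_{j+1}\le e^{\epsilon'}\Pr[\mathcal A(X_{v_j})\in S_{j+1}]+\delta=e^{\epsilon'}\frac{k_{j+1}}{k_j}\,\pi_j+\delta.$$

Iterating gives

$$\pi_r\le\frac{e^{\epsilon'(r+1)}}K+\delta\sum_{j=0}^r\frac{e^{\epsilon'(r-j)}}{k_j}.$$

Since $k_j\ge e^{\epsilon(r-j)}/2$, this implies (2). ∎

## B Omitted proofs in Section 5

### B.1 Proof of Proposition 5.1

Let $f$ be the Lebesgue density of $\mathcal M(X)$, and let $c=(\epsilon/2)^de^{\epsilon D(X)-\tau}$. The released density is $fc/(f+c)$, which is increasing in both arguments and homogeneous of degree one. It therefore changes by a factor of at most $e^\epsilon$ between neighbors of which at least one is safe.

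The variable $\Gamma=\epsilon\|Z\|_1$ has the Gamma distribution with shape $d$. The probability of $\perp$ is $\mathbb E[1/(1+e^{\epsilon D(X)+\Gamma-\tau})]$, which also changes by a factor of at most $e^\epsilon$.

It remains to treat two neighbors of margin zero. Let $x=\tau-d$ and $\theta=x/\tau$. Each releases with probability at most

$$\mathbb E\min\{1,e^{\Gamma-\tau}\}\le\mathbb Ee^{\theta(\Gamma-\tau)}=(1+x/d)^de^{-x}\le\delta.$$

The last step uses $1+x/d=1+u+u^2/2\le e^u$ for $u=\sqrt{2\lambda/d}$. The two output laws are thus within total variation $\delta$.

For accuracy, the Gamma lower tail gives $\Pr[\Gamma<d-\sqrt{2d\log(2/\beta)}]\le\beta/2$. Outside this event, the rejection probability at the stated margin is at most $\beta/2$. ∎

### B.2 A lower bound for Laplace noise

**Lemma B.1.** Let $0<\epsilon\le1$ and $\delta>0$. Let $d,r,t\ge1$ be integers, and put $T=r+t$. There is a query $g$ on $\mathrm{poly}(d,T,\delta^{-1/t})$ records such that any $(r,1/4)$-conversion of its Laplace mechanism satisfies

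$$\log\frac1{33\,dT\delta}\ \le\ \hat\epsilon T+\min\Big\{\epsilon T,\ \frac{4\epsilon T}{\sqrt d}+\frac{\epsilon^2T^2}d\Big\}. \tag{4}$$

*Proof.* **The query.** Let $m=(2d+1)T$ and $N=2dm$. Let $p$ be the least prime that is at least $\max\{N,\delta^{-1/t}\}$. Index the records by $[N]\times\mathbb F_p$, viewing $[N]$ as a subset of $\mathbb F_p$.

We use the design of Nisan and Wigderson (1994). There is one district for each polynomial $\ell$ over $\mathbb F_p$ of degree less than $t$, consisting of the $N$ records $(j,\ell(j))$. There are $L=p^t\ge1/\delta$ districts, and any two share fewer than $t$ records. Each record holds one bit for every district, and a district reads its own bit from each of its records.

Split each district into $2d$ groups of size $m$, indexed by $(i,\sigma)\in[d]\times\{\pm1\}$. Let $a^\ell_{i,\sigma}$ count the ones in a group, and let $|a^\ell|$ be the total for the district. Define

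$$g^\ell(X)=b_\ell-\sum_{i,\sigma}\sigma\,a^\ell_{i,\sigma}\,e_i,$$

where the $e_i$ are the standard basis vectors and the offsets $b_\ell\in\mathbb R^d$ are chosen below. Set $g(X)=g^w(X)$, where $w$ minimizes $|a^\ell|$ and ties are broken in a fixed order.

For $0\le u\le T$, let $\mathcal C_u=\{a\in\mathbb Z_{\ge0}^{2d}:|a|=m-T+u\}$. Then

$$\frac{|\mathcal C_{u+1}|}{|\mathcal C_u|}=1+\frac{2d-1}{2dT+u+1}\le1+\frac1T. \tag{5}$$

Define a law $\mu_u$ on pairs $(\ell,X)$. Draw $\ell$ uniformly, draw $a^\ell$ uniformly from $\mathcal C_u$, and draw every other count vector independently and uniformly from $\mathcal C_T$. Place the ones first in each group, and set unread bits to zero.

Under $\mu_0$, district $\ell$ wins by $T$. Changing $r$ records alters its lead over any other district by at most $r+t-1<T$. While the winner is fixed, one record changes $g$ by at most one in $\ell_1$. Hence $D(X)\ge r$.

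**The events.** For $z\in\mathbb R^d$, put $\zeta_i=\lfloor z_i\rfloor+\frac12$ and $V(z)=\sum_i(|\zeta_i|+\frac12)$, so that $V(z)\ge\|z\|_1$. Let $\theta=1-e^{-\epsilon}$ and $R_u=(d+\sqrt d)/\theta+u$. For a conversion $\mathcal A$, define

$$\pi_u=\Pr_{(\ell,X)\sim\mu_u}\big[V(\mathcal A(X)-g^\ell(X))\le R_u\big],$$

where outputs outside $\mathbb R^d$ do not count.

For Laplace noise, $V(Z)$ is a sum of $d$ independent geometric variables, with mean $d/\theta$ and variance at most $d/\theta^2$. Cantelli's inequality gives $\Pr[V(Z)\le R_0]\ge1/2$, so $\pi_0\ge1/4$.

Choose the offsets more than $2(R_T+m)$ apart in $\ell_1$. For fixed $X$, the events for different $\ell$ are then disjoint. Under $\mu_T$, the label $\ell$ is independent of $X$, so $\pi_T\le1/L\le\delta$.

**One step.** Fix $u<T$, and define

$$\phi_{i,\sigma}(z)=\frac{(\sigma\zeta_i+\frac12)_+}{V(z)}\,\mathbb 1[V(z)\le R_u]\ \in[0,1].$$

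These $2d$ functions sum to $\mathbb 1[V(z)\le R_u]$. If $\phi_{i,\sigma}(z-\sigma e_i)\neq0$, then $\sigma\zeta_i\ge3/2$, and so $V(z-\sigma e_i)=V(z)-1$. Consequently

$$\sum_{i,\sigma}\phi_{i,\sigma}(z-\sigma e_i)=\frac{V(z)-d}{V(z)-1}\,\mathbb 1[d<V(z)\le R_{u+1}]\le\Big(1-\frac{d-1}{R_u}\Big)\mathbb 1[V(z)\le R_{u+1}]. \tag{6}$$

Draw $(\ell,X)\sim\mu_u$, and let $X'$ be the neighbor obtained by increasing $a^\ell_{i,\sigma}$ by one. Then $g^\ell(X')=g^\ell(X)-\sigma e_i$, so privacy gives

$$\mathbb E\,\phi_{i,\sigma}\big(\mathcal A(X)-g^\ell(X)\big)\le e^{\epsilon'}\,\mathbb E\,\phi_{i,\sigma}\big(\mathcal A(X')-g^\ell(X')-\sigma e_i\big)+\delta.$$

The increment maps $\mathcal C_u$ injectively into $\mathcal C_{u+1}$. By (5), the law of $(\ell,X')$ is at most $(1+1/T)\mu_{u+1}$. Summing over $(i,\sigma)$ and using (6),

$$\pi_u\le(1+1/T)\,e^{\hat\epsilon}\gamma_u\,\pi_{u+1}+2d\delta,\qquad\text{where }\ \gamma_u=e^\epsilon\Big(1-\frac{d-1}{R_u}\Big).$$

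**Iteration.** Substituting for $R_u$ gives

$$\gamma_u=1+(e^\epsilon-1)\,\frac{1+\sqrt d+\theta u}{d+\sqrt d+\theta u}.$$

Thus $1\le\gamma_u\le e^\epsilon$. Since $e^\epsilon-1\le2\epsilon$ and $\theta\le\epsilon$, we also have $\log\gamma_u\le4\epsilon/\sqrt d+2\epsilon^2u/d$. Iterating the one-step bound yields

$$\frac14\le e^{1+\hat\epsilon T}\Big(\prod_{u<T}\gamma_u\Big)(1+2dT)\,\delta.$$

This implies (4), because $4e(1+2dT)\le33dT$. ∎

### B.3 Proof of Theorem 5.2

Example 3.3 and Proposition 5.1 give the upper bound. Proposition 5.1 also gives the claim for $d=o(\lambda)$.

For the lower bound, apply Lemma B.1 with $r=\max\{1,r^*_{\rm Lap}\}$ and $t=\lceil\lambda/\log\lambda\rceil$. Then $\delta^{-1/t}\le\lambda$. By the upper bound, $n=\mathrm{poly}(d,\lambda)$ and $\log(33dT)=o(\lambda)$. So the left side of (4) is $(1-o(1))\lambda$.

The first term of the minimum in (4) gives $T\ge(1-o(1))\lambda/(2\epsilon)$. In particular $t=o(T)$, so $r=(1-o(1))T$. The second term shows that either $\hat\epsilon T\ge\lambda/2$ or $\epsilon T/\sqrt d=\Omega(\sqrt\lambda)$. Together these give the claimed order.

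Finally, suppose that $r\le(1+o(1))\lambda/\epsilon$ and $d/\lambda\to\infty$. The second term of the minimum is then $o(\lambda)$. Hence $\hat\epsilon T\ge(1-o(1))\lambda$, and so $\hat\epsilon\ge(1-o(1))\epsilon$. ∎

## References

- J. Awan and A. Slavković. Differentially private uniformly most powerful tests for binomial data. NeurIPS, 2018.
- C. Borgs, J. Chayes, A. Smith and I. Zadik. Private algorithms can always be extended. arXiv:1810.12518, 2018.
- M. Bun, J. Ullman and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.
- H. Chen, D. N. Sridharan and D. Steurer. Pure privacy for structured problems in polynomial time. arXiv:2612.34609, 2026.
- D. Desfontaines, J. Voss, B. Gipson and C. Mandayam. Differentially private partition selection. PoPETs, 2022.
- C. Dwork and J. Lei. Differential privacy and robust statistics. STOC, 2009.
- J. Gu and T. T. Cai. Learning sparse support under differential privacy: adaptive algorithms and minimax limits. arXiv:2610.05867, 2026.
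- M. Hardt and K. Talwar. On the geometry of differential privacy. STOC, 2010.
- C. Harrison and P. Manurangsi. Optimal partition selection with Rényi differential privacy. arXiv:2603.09167, 2026.
- P. Kairouz, S. Oh and P. Viswanath. The composition theorem for differential privacy. ICML, 2015.
- D. Kifer and B.-R. Lin. Towards an axiomatization of statistical privacy and utility. PODS, 2010.
- Y. Lin, E. Wang, Y.-A. Ma and Y.-X. Wang. Purifying approximate differential privacy with randomized post-processing. 2025.
- N. Nisan and A. Wigderson. Hardness vs randomness. JCSS, 1994.
- N. Papernot, S. Song, I. Mironov, A. Raghunathan, K. Talwar and Ú. Erlingsson. Scalable private learning with PATE. ICLR, 2018.
- K. Ramsay and D. Spicker. Differentially private projection-depth-based medians. arXiv:2312.07792, 2023.
- R. Redberg, Y. Zhu and Y.-X. Wang. Generalized PTR: user-friendly recipes for data-adaptive algorithms with differential privacy. arXiv:2301.00301, 2023.
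- T. Steinke, M. Nasr and M. Jagielski. Privacy auditing with one (1) training run. NeurIPS, 2023.
- J. T. Wang, S. Mahloujifar, S. Wang, R. Jia and P. Mittal. Rényi differential privacy of propose-test-release and applications to private and robust machine learning. arXiv:2209.07716, 2022.
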